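# Compiling Paced Nested Dataflow Programs to the Nested Parallel Model with Linear Span

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive algorithms for dense linear algebra and dynamic programming lose parallelism when their calls are composed with the two constructs of the nested parallel (NP, or fork-join) model. Dinh, Simhadri and Tang introduced the nested dataflow (ND) model, whose "fire" construct recovers this parallelism without losing locality. We show that, for a large class of programs, the construct can be compiled away.

Consider a program with bounded fan-out, $\log n$ levels of recursion and data-independent dependencies. We call it *paced* if its tasks have easily computed ranks that increase along dependencies and double, up to an additive constant, from each level to the next. We turn every paced program into a race-free binary fork-join program with the same operations, the same asymptotic work, and span $O(n)$. The standard cache-oblivious bound grows by a factor of at most $O(\log n)$. It grows by only a constant factor for every tileable affine loop nest whose uniform dependences run along one axis.

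This gives in-place fork-join algorithms with $O(n)$ span and, for tall caches, $O(n^3/(B\sqrt M))$ cache misses for triangular solve, Cholesky factorization, LU factorization without pivoting, Floyd-Warshall, and the parenthesis and GAP recurrences. For the last two, earlier race-free cache-oblivious fork-join algorithms with this cache bound have span $O(n^{\log_2 3})$.

## 1 Introduction

The data dependencies of an algorithm form a directed acyclic graph, its *algorithm DAG*. A program in the NP model describes an order on this DAG by a spawn tree built from ";" (serial) and "∥" (parallel). The order usually contains *artificial dependencies* that the DAG does not require.

Take the parenthesis recurrence, which underlies matrix chain multiplication, optimal search trees and context-free parsing:
$$A_{ij}=\min_{i<k<j}\{A_{ik}+A_{kj}+w(i,k,j)\}.\tag{1}$$
Its updates can be arranged in a DAG of depth $O(n)$. A program that sweeps this DAG layer by layer has almost no temporal locality. The usual recursive program is cache-optimal, but it handles the four quadrants of a block in three serial phases, so its span is $\Theta(n^{\log_2 3})$.

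Dinh, Simhadri and Tang [7] attributed such conflicts to the inability of ";" and "∥" to express a partial dependency between two tasks. They added the fire construct "⇝" and designed a scheduler for it. Other proposals use atomic operations, schedulers that accept timing hints, or temporary arrays [18, 5, 3]. This raises a basic question: *does one need anything beyond fork and join to get the span of dataflow together with the locality of recursion?*

For every example in [7] except the longest common subsequence (LCS), we show that one does not. The spawn tree need not be the recursion tree. We cut each recursive task into time slices and compose the slices. To make this possible we first insert idle time between tasks at every level of the recursion, in amounts whose total effect on the span is a constant factor.

**Our Contributions:**

- **Fire elimination.** We compile any paced ND program to an NP program with the same asymptotic work and $O(n)$ span, counting all forks and control instructions (Theorem 1). The cache bound grows by $O(\Phi)$, where $\Phi\le 1+\log_2 n$. In a regular recursion, $\Phi-1$ is the average number of ancestors of an operation that lie above the kernels, which are the tasks made of independent chains. Pacing can be certified by a linear program read off the fire rules.

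- **Loop nests.** Every tileable loop nest is paced. If it is affine and its uniform dependences run along one axis, then $\Phi=O(1)$ and nothing is lost asymptotically (Theorem 2).

- **Algorithms.** We obtain the bounds in Table 1. For GAP, the $O(n)$ span also improves on the $O(n\log n)$ obtained in the ND model [17]. LCS is paced, but for it our theorem gives only the logarithmic cache factor.

- **Schedulers.** The standard fork-join schedulers apply unchanged. On $p\le n^2/(M\log n)$ processors with private caches, a greedy scheduler balances both the work and the cache misses of our cubic algorithms (Theorem 4).

| Problem | Earlier NP span, in place | Earlier NP span, with temporary space | This paper, in place |
|---|---|---|---|
| Triangular solve | $n\log n$ | $n$ | $n$ |
| Cholesky | $n\log^2 n$ | $n\log n$ | $n$ |
| LU without pivoting; all-pairs shortest paths | $n\log^2 n$ | $n$ | $n$ |
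| Least-weight subsequence | $n\log n$ | $n$ | $n$ |
| Parenthesis | $n^{\log_2 3}$ | $n^{\log_2 3}$ | $n$ |
| GAP | $n^{\log_2 3}$ | $n^{\log_2 3}$ | $n$ |

*Table 1. Asymptotic spans of race-free, cache-oblivious, cache-efficient algorithms. Earlier bounds are from [3, 6, 7, 11, 17].*

## 2 Paced Nested Dataflow Programs

**Programs.** We view a program as a tree of *tasks*, one for each recursive call. The root has level $L\ge1$, and $n=2^L$. A task of level $\ell\ge1$ has between $2$ and $b$ children of level $\ell-1$, where $b$ is a constant. Tasks of level 0 are *strands* of $O(1)$ instructions. Empty strands are allowed and count toward the work.

Let $N_\ell$ be the number of tasks of level $\ell$. Then $N_{\ell+1}\le N_\ell/2$, and the work is $T_1=\Theta(N_0)$. We write $X_j$ for the level-$j$ ancestor of a task $X$.

The composition constructs define a DAG on the strands. We assume that the tree and the DAG do not depend on the data. We also assume that the DAG orders any two strands that access a common location, if one of them writes it. Hence every program whose order extends the DAG is race-free and computes the same result.

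For distinct tasks of the same level, there is an *arrow* $X\to Y$ if some edge leads from a strand of $X$ to a strand of $Y$.

**Costs.** Forks are binary and take constant time. $Q_1$ is the number of misses of the depth-first execution in an ideal cache of $M$ words with lines of $B$ words [8].

Suppose every task of level $\ell$ touches at most $F$ lines, and $F$ lines fit in the cache. Then the recursive program incurs $O(N_\ell F)$ misses. We call this the *standard bound*. It is the usual way to analyze such programs, and it corresponds to the parallel cache complexity of [7] when the tasks of a level have similar sizes.

**Definition 1 (Pacing).** A *pacing* gives every task an integer *rank* $r(X)$, with $r(\text{root})=0$, so that for a constant integer $c\ge 1$:

1. if $X\to Y$, then $r(Y)>r(X)$;
2. if $X'$ is a child of $X$, its *offset* $o(X')=r(X')-2r(X)$ lies in $\{0,\dots,c\}$.

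One can think of $2^\ell r(X)$ as the start time of a level-$\ell$ task in a wavefront execution. Dependent tasks may overlap in that execution, as they do under "⇝".

**Definition 2 (Kernels).** A task is a *kernel* if, at each level, its descendants can be partitioned into *lanes* so that each lane is a directed path of arrows and no arrow joins two different lanes.

Matrix multiplication is a kernel: a lane consists of the successive updates to one block of the output. A single strand is also a kernel.

We fix a set of disjoint kernels that covers all strands, and from now on "kernel" means a member of this set. Proper ancestors of kernels are *tangled*. For $1\le m\le L$, let $\varphi_m\in(0,1]$ be an upper bound, valid for all $\ell<m$, on the fraction of level-$\ell$ tasks whose level-$m$ ancestor is tangled. Put
$$\Phi=1+\sum_{m=1}^{L}\varphi_m\le 1+L.$$

We require these data to be *explicit*. The $\varphi_m$ are given, and each task has a descriptor of $O(1)$ words. From it one computes in constant time the task's children, their offsets and lane names, and whether the task is tangled.

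**Finding a Pacing from Fire Rules.** A *finite-rule* program has finitely many task types and fire types. Each fire type $f$ has a source task type and a sink task type. The body of a task type places arrows of given fire types between its children. A rule $(i,f',j)$ of $f$ refines an arrow of type $f$ into one of type $f'$, from child $i$ of the source to child $j$ of the sink. This is the rewriting system of [7], with one recursive call per step.

**Claim 1.** *A finite-rule program is paced if the following system in the variables $o(T,i)\ge0$ and $\lambda_f\ge1$ is feasible:*

- *$o(T,j)-o(T,i)\ge\lambda_f$ for each arrow of type $f$ from child $i$ to child $j$ in the body of $T$;*
- *$2\lambda_f+o(T',j)-o(T,i)\ge\lambda_{f'}$ for each rule $(i,f',j)$ of a fire type $f$ from $T$ to $T'$.*

*Proof.* A feasible system has a rational solution, and clearing denominators gives an integer one. Give child $i$ of every task of type $T$ the offset $o(T,i)$. By induction on the rewriting, the rank increases by at least $\lambda_f$ along every arrow of type $f$. ∎

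For the LCS rules of [7], offsets $0,1,1,2$ on the four quadrants and $\lambda=1$ are a solution.

## 3 Eliminating the Fire Construct

The main result of the paper is the following.

**Theorem 1.** *Given a program with an explicit pacing and explicit kernels, there is a processor- and cache-oblivious binary fork-join program that executes each strand once, in an order that extends the DAG, with these properties.*

*(a) Its work is $O(T_1)$ and its span is $O(n)$. Its only additional memory is a table of $O(L)$ words and a call stack of depth $O(L)$ with frames of constant size.*

*(b) There is a constant $\kappa$ such that, for every level $\ell$ and every $F\ge 1+\ell/B$, if each level-$\ell$ task touches at most $F$ lines and $\kappa F\le M/B$, then $Q_1=O(\Phi\,N_\ell F)$.*

We define a time for every strand and then give a procedure that executes the strands window by window. Three lemmas establish its correctness and costs.

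**Lags.** Dependent strands in different tasks of level $\ell$ will be kept at least $h_\ell$ time units apart. A path in the DAG meets $O(n/2^\ell)$ tasks of level $\ell$, so we can afford any lags with $\sum_\ell h_\ell/2^\ell=O(1)$. We spend this budget mainly on levels where many tasks are tangled.

Set $x_L=1$, and for $0\le\ell<L$ set
$$x_\ell=\max\{2^{-\ell/2},\;1/L,\;\varphi_{\ell+1}/\Phi\}.$$
Then $x_\ell\le1$ and $\sum_\ell x_\ell<7$. Let $a_\ell=\max_j 2^{-|\ell-j|}x_j$. Consecutive values of $a_\ell$ differ by a factor of at most 2, and $\sum a_\ell\le3\sum x_\ell$.

Let $h_\ell$ be the least power of two that is at least $2^\ell a_\ell$. Then $h_0=1$, $h_L=n$, and
$$2^\ell x_\ell\le h_\ell\le2^\ell,\qquad h_{\ell+1}/h_\ell\in\{1,2,4\},\qquad \sum_{\ell=0}^L h_\ell/2^\ell\le42.\tag{2}$$

Put $G_\ell=\sum_{j\le\ell}2^{\ell-j}h_j$. Thus $G_{\ell+1}=2G_\ell+h_{\ell+1}$ and $2^\ell\le G_\ell\le42\cdot2^\ell$. The table of pairs $(h_\ell,G_\ell)$ is computed once, in time polynomial in $L$.

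**Times.** For a task $X$ of level $\ell$, with $\gamma=42c$, define
$$t(X)=G_\ell\,r(X)+\sum_{j>\ell}h_j\,r(X_j),\qquad I(X)=[\,t(X),\;t(X)+\gamma2^\ell).\tag{3}$$
The time of a strand $v$ is therefore $t(v)=\sum_j h_j\,r(v_j)$, a weighted sum of the ranks of all its ancestors.

**Lemma 1.**

1. *If $X'$ has level $\ell$ and parent $X$, then $t(X')=t(X)+G_\ell\,o(X')$ and $I(X')\subseteq I(X)$.*
2. *If $X\to Y$ at level $\ell$, then $t(Y)-t(X)\ge2^\ell$.*
3. *If $u\to v$ is an edge and $u_\ell\ne v_\ell$, then $t(v)-t(u)\ge h_\ell$.*

*Proof.* By (3),
$$t(X')-t(X)=G_\ell\, r(X')+(h_{\ell+1}-G_{\ell+1})\,r(X)=G_\ell\,o(X').$$
This lies between $0$ and $\gamma2^\ell$, which gives the inclusion.

If $X\to Y$, then at every higher level either $X_j=Y_j$ or $X_j\to Y_j$. So no term of (3) decreases from $X$ to $Y$. The first term increases by at least $G_\ell$, which proves (2) of the lemma. For the last statement, no term decreases from $u$ to $v$, and the term of level $\ell$ increases by at least $h_\ell$. ∎

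**The NP Program.** A *window* is an interval $[kw,(k+1)w)$ of integers, where $w$ is a power of two. The main program calls Run({root}, $J$) in series for the $\gamma$ windows $J$ of length $n$ in $[0,\gamma n)$, in increasing order. In general the first argument is a nonempty set of tasks of one level $\ell$. It is either one tangled task, or one kernel, or part of one lane inside a kernel.

```
Run(S, J):                     // S is a set of tasks of level ℓ
  if ℓ = 0: execute the strand v in S with t(v) in J, if any; return
  if S is one tangled task:  w = h[ℓ-1]
  else:                      w = min(|J|, 2^(ℓ-1))
  for each window J' ⊆ J of length w, in increasing order, in series:
      C = the children X' of tasks in S such that I(X') meets J'
      if S is one tangled task: split C into singletons
      else:                     split C by lane
      call Run(S', J') on all parts S' in parallel
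```

For a task $X$ of level $\ell$, let $m(X)=\ell$ if $X$ is tangled. Otherwise let $m(X)$ be the level of the kernel that contains $X$. The calls that involve $X$ have windows of length
$$w(X)=\min\{h_{m(X)},\,2^\ell\}\ge h_\ell.\tag{4}$$
In particular, windows at level 0 have length 1.

**Lemma 2.** *Every call has $|S|\le\gamma+1$ and performs $O(1)$ instructions of its own. Every strand is executed exactly once, and the NP order extends the DAG.*

*Proof.* If $|S|>1$, the tasks of $S$ lie on one lane. By Lemma 1, their times are at least $2^\ell$ apart. Their intervals all meet a window of length at most $2^\ell$, so $|S|\le\gamma+1$. For the same reason, a call of level 0 has at most one strand to execute. By (2), the loop has at most four iterations. By Lemma 1, the time of a child is computed in constant time.

Next, for every task $X$ and every window $J$ of length $w(X)$ that meets $I(X)$, exactly one call $(S,J)$ has $X\in S$. This follows by induction from the root, since the intervals are nested. So a strand $v$ is executed exactly once. It is reached through the calls whose sets contain its ancestors and whose windows contain $t(v)$.

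Let $u\to v$ be an edge, so that $t(u)<t(v)$. The sequences of calls leading to $u$ and to $v$ must separate, because their last windows differ. If they separate into different windows, then $u$ precedes $v$, as required.

Otherwise they separate inside a call of some level $\ell$, into different parts for the same window $J'$. Then $u_{\ell-1}\ne v_{\ell-1}$. There are two cases.

- If the call is on a tangled task, Lemma 1 gives $t(v)-t(u)\ge h_{\ell-1}=|J'|$. So the two times cannot both lie in $J'$.
- Otherwise $u_{\ell-1}\to v_{\ell-1}$ is an arrow inside a kernel. Its ends lie in the same lane, and hence in the same part.

Both cases are impossible. ∎

**Lemma 3.** *For every level $\ell$:*

1. *each task of level $\ell$ is involved in $O(\min\{2^{\ell/2},L\})$ calls;*
2. *there are $O(\Phi N_\ell)$ calls of level $\ell$;*
3. *a path through the NP computation meets at most $\gamma n/h_\ell$ calls of level $\ell$.*

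*Proof.* A task $X$ is involved in $O(2^\ell/w(X))$ calls, one for each window that meets $I(X)$. By (2) and (4), this is $O(1/x_\ell)$, which gives the first statement.

For the second, note that $2^\ell/w(X)\le1+2^\ell/h_{m(X)}$. If $m(X)=L$, this is at most 2. If $m(X)=m<L$, the ancestor of $X$ at level $m+1$ is tangled. At most $\varphi_{m+1}N_\ell$ tasks of level $\ell$ have such an ancestor, and $h_m\ge2^m\varphi_{m+1}/\Phi$. Therefore
$$\sum_X\frac{2^\ell}{w(X)}\;\le\;2N_\ell+\sum_{m=\ell}^{L-1}\varphi_{m+1}N_\ell\cdot\frac{2^{\ell-m}\,\Phi}{\varphi_{m+1}}\;\le\;(2+2\Phi)N_\ell .$$

For the third, two calls of the same level that are ordered in series have disjoint windows. Each window lies in $[0,\gamma n)$ and has length at least $h_\ell$. ∎

*Proof of Theorem 1.* Correctness and the memory bound follow from Lemma 2. By Lemma 3, the work is
$$O\Big(\sum_\ell N_\ell2^{\ell/2}\Big)=O\Big(N_0\sum_\ell2^{-\ell/2}\Big)=O(T_1).$$
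Since $h_\ell\ge2^{\ell/2}$, the span is $O(\sum_\ell n/h_\ell)=O(n)$.

A call of level $\ell$, together with its descendants, touches at most $(\gamma+1)F$ lines of data. It also touches $O(\ell+1)$ contiguous words of the stack and of the table. For a large enough $\kappa$ all of these fit in the cache, so the call incurs $O(F)$ misses. There are $O(\Phi N_\ell)$ such calls. The calls of higher levels number $O(\Phi\sum_{j>\ell}N_j)=O(\Phi N_\ell)$, and each incurs $O(1)$ misses of its own. ∎

**Programs without a Pacing.** If the tasks that need "⇝" are rare, dropping the pacing hypothesis costs at most a polylogarithmic factor in span. The following claim concerns the spawn tree alone and does not charge for generating it. Call a task type *plain* if its level-$\ell$ tasks have span $O(2^\ell)$ when every "⇝" is replaced by ";".

**Claim 2.** *Consider a finite-rule program in which every task type has DAG depth $O(2^\ell)$ at level $\ell$. Suppose that for some $\delta>0$ and all $\ell<m$, an $O((2^m/n)^\delta)$ fraction of the level-$\ell$ tasks lies below non-plain tasks of level $m$. Then some NP spawn tree on the same strands extends the DAG and has span $n\log^{O(1)}n$. For every $\ell$, its strands are covered by $O(N_\ell)$ subtrees, each contained in one task of level $\ell$.*

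*Proof.* Run plain tasks with ";". Expand a non-plain task at depth $j$ by $g=\max\{1,\lfloor\delta j/\log_2b\rfloor\}$ levels, or down to the strands if fewer levels remain. The arrows among the resulting subtasks are contained in the DAG of the same type at level $g$, which has $O(2^g)$ layers. Run the layers in series and the subtasks of each layer in parallel, and recurse.

There are $O(\log L)$ stages. If the subtasks of a stage have span at most $\sigma$, the task has span $O(2^g(\sigma+g))$. So the total span is $nL^{O(1)}$.

Tasks of level $\ell$ are broken up in at most one stage, say the one that starts at depth $j$. It affects $O(2^{-\delta j}N_\ell)$ of them, and breaks each into at most $b^g=O(2^{\delta j})$ subtrees. ∎

## 4 Algorithms in the NP Model

We first specialize Theorem 1 to loop nests and then derive the algorithms.

**Tileable Loop Nests.** A *nest* of constant depth $D$ has one strand at each integer point of $[0,n)^D$. It is *tileable* if every edge $u\to v$ has $u\le v$ in each coordinate. This is the usual condition of full permutability [19].

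Call the nest *nonlocal* if there are $O(1)$ given hyperplanes such that, for every edge $u\to v$ not parallel to the last axis, $v$ lies within distance $O(|v-u|)$ of one of them. Two kinds of edges satisfy this condition.

- Edges with an endpoint on one of the hyperplanes.
- Edges of an affine dependence $u=Rv+\beta$, where $R$ is a fixed matrix other than the identity and $\beta$ may depend on $n$. Some row $\rho_k$ of $\mathrm{Id}-R$ is nonzero, and $|\rho_k\cdot v-\beta_k|\le|v-u|$. So the hyperplane $\rho_k\cdot x=\beta_k$ works.

Thus a nest with $O(1)$ affine dependences is nonlocal whenever its uniform dependences, those with $R=\mathrm{Id}$, run along the last axis.

**Theorem 2.** *Every tileable nest has a race-free, cache-oblivious binary fork-join program with work $O(n^D)$ and span $O(n)$. Suppose every aligned cube of side $s=2^\ell$ touches at most $F$ lines, with $F$ as in Theorem 1(b). Then $Q_1=O((n/s)^DF\log n)$. If the nest is nonlocal, then $Q_1=O((n/s)^DF)$.*

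*Proof.* Add an edge from every point to its successor along the last axis. The nest stays tileable.

The tasks of level $\ell$ are the cubes $2^\ell y+[0,2^\ell)^D$, with rank $y_1+\dots+y_D$. An arrow leads from index $y$ to a different index $y'\ge y$, so it increases the rank. Offsets lie in $\{0,\dots,D\}$. This is a pacing, and taking the strands as kernels gives the first bound.

Now let the nest be nonlocal. Descend from the root, and declare a cube of side $s$ a kernel as soon as $s=1$ or its center is farther than $Cs$ from every hyperplane. For a large enough constant $C$, all edges inside a kernel are parallel to the last axis. Its lanes are the sets of subcubes that agree in their first $D-1$ indices.

Only $O((n/s)^{D-1})$ cubes of side $s$ have their centers within $Cs$ of a hyperplane. Hence $\varphi_m=O(2^m/n)$ and $\Phi=O(1)$. ∎

**Theorem 3.** *Suppose the table does not fit in the cache, $M\ge c_0B^2$ for a suitable constant $c_0$, and weights are computed in constant time without memory accesses. Triangular solve, Cholesky factorization, LU factorization without pivoting, Floyd-Warshall without negative cycles, and the parenthesis and GAP recurrences all have in-place, race-free, cache-oblivious binary fork-join algorithms with*
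$$T_1=O(n^3),\qquad T_\infty=O(n),\qquad Q_1=O\!\left(\frac{n^3}{B\sqrt M}\right).$$
*The same holds for the least-weight subsequence recurrence, with $T_1=O(n^2)$ and $Q_1=O(n^2/(BM))$.*

"In place" allows the stack and the small table of Theorem 1.

To prove the theorem, we write each problem as a tileable nonlocal nest of side $O(n)$, padded with empty strands. In each three-dimensional nest, a cube of side $s$ touches $O(1)$ submatrices of side $O(s)$. In row-major layout this gives $F=O(s^2/B+s)$, and the cache bound follows with $s=\Theta(\sqrt M)$. It remains to list the edges. Except in Floyd-Warshall, successive updates to an entry run along the last axis.

**Triangular System Solver.** Let $T$ be lower triangular, and let the solution overwrite the right-hand side $A$. Point $(i,j,k)$ subtracts $T_{ik}A_{kj}$ from $A_{ij}$ if $k<i$, and divides $A_{ij}$ by $T_{ii}$ if $k=i$.

The remaining edges are $(k,j,k)\to(i,j,k)$ for $k<i$. They are monotone, and their sources lie on the plane where the first and third coordinates agree.

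**Cholesky and LU Factorization.** For LU, point $(i,j,k)$ subtracts $A_{ik}A_{kj}$ from $A_{ij}$ if $k<\min\{i,j\}$. It divides $A_{ij}$ by $A_{jj}$ if $k=j<i$. The operands become final at $(i,k,k)$, $(k,j,k)$ and $(j,j,j)$.

For Cholesky, take $k\le j\le i$. The point subtracts $A_{ik}A_{jk}$ if $k<j$. If $k=j$, it takes a square root when $i=j$ and divides by $A_{jj}$ otherwise. The operands become final at $(i,k,k)$, $(j,k,k)$ and $(j,j,j)$.

In both nests, each source is coordinatewise at most its target and lies on one of two planes. Every entry undergoes the same operations in the same order as in the sequential loop, so floating-point results are unchanged. The algorithm for LU with partial pivoting in [7] obtains its gain from the ND triangular solver, which the solver above can replace.

**Floyd-Warshall Algorithm.** We rotate the indices as in systolic designs [13]. For $0\le k<n$ and $k\le x,y<k+n$, point $(x,y,k)$ is step $k$ of the entry $(i,j)=(x\bmod n,\;y\bmod n)$. If $x,y>k$, it sets $A_{ij}\gets\min\{A_{ij},A_{ik}+A_{kj}\}$. Otherwise it is empty, since row and column $k$ do not change in step $k$.

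Three families of edges order all conflicting accesses.

1. Step $k$ of an entry precedes its step $k+1$. This edge is parallel to the last axis unless $x=k$ or $y=k$. In that case the coordinate concerned increases by $n$.
2. The points $(x,k,k)$ and $(k,y,k)$ precede their reader $(x,y,k)$.
3. If $k+1<n$, this reader precedes $(x,k+n,k+1)$ and $(k+n,y,k+1)$, the next steps of its two operands.

All edges are monotone. Each edge that is not parallel to the last axis has an endpoint on one of four planes, those where the first or second coordinate exceeds the third by $0$ or $n-1$. The same rotation, with one spatial coordinate, handles the one-dimensional variant in [7].

**Parenthesis Recurrence.** We order the updates of an entry from the middle outward, as in [12]. The update of $A_{ij}$ through $k$ in (1) is placed at
$$(n-i,\;j,\;z),\qquad z=\max\{k-i,\;j-k\}.$$
Each point receives at most two updates, those with $k=i+z$ and $k=j-z$. The entry $A_{ij}$ is final at $(n-i,j,j-i)$, and all these final points lie on one plane.

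The two operands are final at $(n-i,k,k-i)$ and $(n-k,j,j-k)$. Both points are at most $(n-i,j,z)$. Within a cube of side $s$, each of $i$, $j$, $i+z$ and $j-z$ ranges over $O(s)$ consecutive values, which gives the required footprint.

**GAP Recurrence.** Here
$$A_{ij}=\min\Big\{A_{i-1,j-1}+w_0(i,j),\;\min_{q<j}\big(A_{iq}+w_1(q,j)\big),\;\min_{p<i}\big(A_{pj}+w_2(p,i)\big)\Big\}.$$
For $k<i+j$, point $(i,j,k)$ applies the horizontal update from $A_{i,k-i}$ and the vertical update from $A_{k-j,j}$, when these entries exist. Point $(i,j,i+j)$ applies the diagonal term, after which $A_{ij}$ is final.

The sources $(i,k-i,k)$, $(k-j,j,k)$ and $(i-1,j-1,i+j-2)$ are at most their targets, and they lie on the plane of final points.

Blelloch and Gu [3] reduced the leading term of the cache bound for GAP to $n^3/(BM)$. Appendix A obtains this leading term with span $O(n)$, using a second copy of the table.

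**Least-Weight Subsequence.** For $A_j=\min_{k<j}\{A_k+w(k,j)\}$, place the update through $k$ at $(j,k)$. Its operand is final at $(k,k)$, on the diagonal. A square of side $s$ touches $O(1+s/B)$ lines, and we take $s=\Theta(M)$. This completes the proof of Theorem 3. ∎

Each of these recurrences has a chain of $\Omega(n)$ dependent entries. So the span is optimal among programs that evaluate the recurrence entry by entry. For the linear algebra problems, the cache bound is optimal for the classical operations [2].

## 5 Schedulers for the Compiled Programs

The compiled programs are ordinary race-free fork-join programs. Randomized work stealing runs them on $p$ processors in expected time $O(T_1/p+n)$ [4]. With private caches, each steal adds $O(M/B)$ misses [1].

One aim of [7] was to expose parallelism among tasks that fill a cache, so that many processors can be used without extra misses. The compiled programs keep this coarse parallelism up to a logarithmic factor. We show this for one level of private caches. As in [7], we do not charge for the scheduler's data structures, and we also ignore false sharing.

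**Theorem 4.** *Consider any cubic algorithm of Theorem 3 on $p\le n^2/(M\log n)$ processors with private caches of size $M$ and miss cost $C$. A greedy scheduler that knows $M$ incurs $O(n^3/(B\sqrt M))$ misses in total and finishes in time*
$$O\!\left(\frac{n^3+C\,n^3/(B\sqrt M)}{p}\right).$$

*Proof.* Choose $s=2^\ell=\Theta(\sqrt M)$ as in Theorem 3. Treat each call of level $\ell$ as one sequential job, and treat the control steps of higher calls as further jobs.

By Lemmas 2 and 3, a job has work $O(s^3)$. It incurs $O(M/B)$ misses from an empty cache. So it takes time at most $\theta=O(s^3+CM/B)$.

By Lemma 3, there are $O((n/s)^3)$ jobs, and a path contains $O(\sum_{j\ge\ell}n/h_j)=O((n/s)\log n)$ of them. A greedy schedule therefore takes time
$$O\big(\theta\,((n/s)^3/p+(n/s)\log n)\big).$$
The first term dominates in the stated range of $p$. ∎

## 6 Related Work and Comparison

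**Dataflow and Wavefronts.** Tang et al. [18] removed artificial dependencies from recursive dynamic programs with the help of atomic operations. Dinh, Simhadri and Tang [7] turned the idea into a programming model, and Tang [17] applied that model to the least-weight subsequence and GAP recurrences. These programs are not race-free NP programs.

The closest work to ours is that of Chowdhury, Ganapathi, Tang and Tithi [5]. They attach closed-form start times to recursive calls and avoid atomic operations. Our pacing is an abstraction of their timing functions. Their programs advance wavefront by wavefront, and their cache bounds depend on the base-case size or on a scheduler that accepts the times as hints. Our windows have a different length at each level, so the plain depth-first order is cache-efficient at every scale.

**Algorithms in the NP Model.** Chowdhury and Ramachandran [6] gave recursive algorithms for the parenthesis problem and the Gaussian elimination paradigm, with tilings tuned to the machine. Claim 2 builds on this idea of wider recursion steps.

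Blelloch and Gu [3] reached linear span for several problems by using temporary arrays and associativity to give their kernels polylogarithmic span. This does not remove the three serial phases in the parenthesis and GAP recursions. The bounds for those problems in [11] retain the exponent $\log_2 3$.

Sublinear span is possible by algebraic reformulation, at a cost in space and locality [10, 17]. Our transformation keeps the operations of the given DAG.

**Timing Transformations.** Linear ranks come from Lamport's hyperplane method [14]. Inserting delays on edges is familiar from retiming [15]. Running components independently for as long as their mutual delay permits is the lookahead principle of conservative simulation [16]. Recursive cuts in space and time are used by Frigo and Strumpen for stencils [9]. We add the weighted sum (3), which creates lookahead at all levels at once, and the allocation of lags according to the share of tangled tasks.

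**Scope.** We prove no lower bound for the factor $\Phi$, and we do not claim that every ND program of linear span is paced. Our constants have not been optimized, and we report no experiments.

## References

1. U. Acar, G. Blelloch, R. Blumofe. The data locality of work stealing. SPAA 2000.
2. G. Ballard, J. Demmel, O. Holtz, O. Schwartz. Minimizing communication in numerical linear algebra. SIAM J. Matrix Anal. Appl., 2011.
3. G. Blelloch, Y. Gu. Improved parallel cache-oblivious algorithms for dynamic programming and linear algebra. arXiv:1809.09330.
4. R. Blumofe, C. Leiserson. Scheduling multithreaded computations by work stealing. J. ACM, 1999.
5. R. Chowdhury, P. Ganapathi, Y. Tang, J. Tithi. Provably efficient scheduling of cache-oblivious wavefront algorithms. SPAA 2017.
6. R. Chowdhury, V. Ramachandran. Cache-efficient dynamic programming algorithms for multicores. SPAA 2008.
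7. D. Dinh, H. V. Simhadri, Y. Tang. Extending the nested parallel model to the nested dataflow model with provably efficient schedulers. SPAA 2016; arXiv:1602.04552.
8. M. Frigo, C. Leiserson, H. Prokop, S. Ramachandran. Cache-oblivious algorithms. FOCS 1999.
9. M. Frigo, V. Strumpen. Cache oblivious stencil computations. ICS 2005.
10. Z. Galil, K. Park. Parallel algorithms for dynamic programming recurrences with more than O(1) dependency. J. Parallel Distrib. Comput., 1994.
11. Y. Gu, Z. Napier, Y. Sun. Analysis of work-stealing and parallel cache complexity. arXiv:2111.04994.
12. L. Guibas, H. T. Kung, C. Thompson. Direct VLSI implementation of combinatorial algorithms. Caltech Conference on VLSI, 1979.
13. S.-Y. Kung, S.-C. Lo, P. Lewis. Optimal systolic design for the transitive closure and the shortest path problems. IEEE Trans. Comput., 1987.
14. L. Lamport. The parallel execution of DO loops. Commun. ACM, 1974.
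15. C. Leiserson, J. Saxe. Retiming synchronous circuitry. Algorithmica, 1991.
16. D. Nicol. The cost of conservative synchronization in parallel discrete event simulations. J. ACM, 1993.
17. Y. Tang. Nested dataflow algorithms for dynamic programming recurrences with more than O(1) dependency. arXiv:1911.05333.
18. Y. Tang, R. You, H. Kan, J. Tithi, P. Ganapathi, R. Chowdhury. Cache-oblivious wavefront: improving parallelism of recursive dynamic programming algorithms without losing cache-efficiency. PPoPP 2015.
19. M. Wolf, M. Lam. A loop transformation theory and an algorithm to maximize parallelism. IEEE Trans. Parallel Distrib. Syst., 1991.

## Appendix A: Cache Complexity Calculations for GAP

**Claim 3.** *Under the assumptions of Theorem 3, GAP has a race-free, cache-oblivious binary fork-join algorithm with $O(n^3)$ work, $O(n)$ span, $O(n^2)$ space, and*
$$Q_1=O\!\left(\frac{n^3}{BM}+\frac{n^2\log^2n}{B}\right).$$

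*Proof.* Keep a row-major table for the horizontal and diagonal updates and a column-major table for the vertical updates. The final point of an entry sets both copies to their minimum. Use the times and kernels of Theorem 2.

A kernel of side $s=2^m>1$ avoids the plane of final points. Its updates therefore split into $2s$ independent squares: the horizontal updates for each fixed $i$, and the vertical updates for each fixed $j$.

Replace each call on this kernel by a binary fork over the squares. On each square, apply Run with the same window and the same strand times, treating the square as a two-dimensional kernel. The time of the square for row $i$ is that of the cube plus $\sum_{\ell<m}i_\ell G_\ell$, where $i_\ell$ is bit $\ell$ of $i$. This sum is accumulated during the fork, and columns are treated alike.

The proofs of Lemma 2 and of the first and third statements of Lemma 3 still apply, so the work is $O(n^3)$. The new forks add $O(\sum_m m\,n/h_m)=O(n)$ to the span.

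Let $s_0=\Theta(\sqrt M)$ be the side used in Theorem 3, and consider a kernel of side $s\ge s_0$. A subsquare of side $\sigma$ touches $O(1)$ contiguous runs of $O(\sigma)$ words. Choose a power of two $\sigma=\Theta(\min\{s,M\})$ so that a call on such subsquares fits in the cache and incurs $O(\sigma/B)$ misses.

There are $O(s^3/\sigma^2)$ such subsquares, and each is involved in $O(1+\sigma/h_m)$ calls. The corresponding counts for larger subsquares decrease geometrically. Since $h_m\ge s/L$, the kernel costs
$$O\!\left(\frac{s^3}{\sigma B}+\frac{s^3}{h_mB}\right)=O\!\left(\frac{s^3}{BM}+\frac{s^2\log n}{B}\right).$$
There are $O((n/s)^2)$ kernels of side $s$. Summing over the powers of two $s\ge s_0$ gives the claimed bound.

All remaining strands lie in $O(n^2/M)$ tangled cubes of side $s_0$. Each of these is involved in $O(\log n)$ calls of $O(M/B)$ misses. Together with the calls on larger tangled cubes, they contribute $O(n^2\log n/B)$. ∎
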